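\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Signed Complementarities in Multidimensional Matching:\\ Sparsity and Exact Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Safak (2020) shows that if the complementarities between $K$ firm attributes and $L$ worker attributes have fixed strict signs, then optimal matchings pass a pairwise test called weak sorting. For most sign patterns, every matching without ties passes this test. I prove a restriction that has force for every nonzero sign pattern. Cut each attribute into $n$ intervals. For any continuous output function with the given strict signs, an optimal matching meets at most $Cn^{K+L-1}$ of the $n^{K+L}$ cells. The constant depends only on $K$ and $L$, and the exponent is sharp for every nonzero pattern. I also determine when the converse of Safak's result holds. If the matrix of signs has rank one, every weakly sorted matching of bounded types is optimal for some smooth output function with those signs. If the rank is at least two, no test on a bounded number of couples is sufficient. With finitely many types, and for any pattern, the exact condition is that the matching be undominated in Safak's order.
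\end{abstract}

\section*{Introduction}

With scalar types, the sign of the complementarity determines who is matched with whom (Becker, 1973). With multidimensional types there is one sign for each pair of attributes, and positive and negative signs can coexist (Dupuy and Galichon, 2014). In this paper, I ask what these signs alone imply for the optimal matching.

The closest earlier result is Proposition 1 of Safak (2020). It shows that an optimal matching satisfies \emph{weak sorting}: no two couples are ordered against all of the signs at once. It gives a necessary and sufficient condition only when the two populations admit a matching that agrees with every sign, and Safak shows by example that weak sorting is not sufficient in general.

Weak sorting may also have almost no content. Suppose that firms and workers have cognitive and social skills, and that three of the four complementarities are positive while the fourth is negative. Two couples that differ in every skill can never be ordered against all four signs. Hence every finite matching without ties is weakly sorted. The same is true for all but $2^{K+L-1}$ of the $2^{KL}$ patterns without zeros. One might conclude that these patterns place no restriction on continuously measured data.

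Proposition \ref{prop:sparse}, the main result, shows that this conclusion is false for every nonzero pattern. Let $d=K+L$, and assume that output is continuous and has the prescribed strict signs. On any grid with $n$ intervals per attribute, an optimal matching meets at most $Cn^{d-1}$ cells. The constant does not depend on the output function, the signs, the populations, or the grid. Consequently, $n$ couples drawn independently from a bounded density on a cube form an optimal matching for some such output function with probability at most $(C'n^{-1/(d-1)})^{n}$. For the patterns just described, they pass Safak's test with probability one.

Proposition \ref{prop:exact} classifies the patterns for which weak sorting is sufficient. For bounded types, it is sufficient exactly when the nonzero matrix of signs has rank one. This covers, for instance, the case in which every firm attribute complements every worker attribute. For every pattern of higher rank and every $k$, I construct a matching in which any $k$ couples are optimally matched under one admissible output function, although the whole matching is optimal under none.

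Other work on multidimensional sorting uses smoothness. Lindenlaub (2017) obtains monotone matching functions for diagonal complementarities, and Boerma et al.\ (2025) study comparative statics with respect to technology. If output is $C^2$ and its matrix of cross-partials has rank $r$ at a point, then near that point an optimal matching lies in a Lipschitz manifold of dimension $d-r$ (McCann et al., 2012; Pass, 2012; see Chiappori et al., 2016, Theorem 8). When $r\ge2$, this dimension is smaller than mine. However, the neighborhood and the manifold depend on the output function, and the conclusion places no restriction on finitely many couples. Proposition \ref{prop:sparse} uses no derivatives, is uniform over output functions, and restricts finite data.

The main new step is Lemma \ref{lem:array}, which gives one ordinal configuration, depending only on $K$ and $L$, that is excluded under every nonzero pattern. I then apply the extension by Klazar and Marcus (2007) of the theorem of Marcus and Tardos (2004). The search for such a configuration was suggested by the generic point sets with nontrivial separately convex hulls of Tartar (1993) and Matou\v{s}ek and Plech\'a\v{c} (1998). Section \ref{sec:model} presents the model, Sections \ref{sec:sparse} and \ref{sec:exact} state the results, and the Appendix contains the proofs.

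\section{The Model with Signed Complementarities}\label{sec:model}

I use the framework of Safak (2020). Throughout, $d=K+L$ and $[n]=\{1,\dots,n\}$.

\textit{Agents:} A firm has type $x\in\R^K$, and a worker has type $y\in\R^L$. A \emph{couple} is a point $(x,y)\in\R^d$.

\textit{Matching Distribution:} A matching $M$ is a probability distribution on $\R^d$, whose two marginals are the populations of firms and workers. I identify a finite set of couples with the uniform distribution on it. Such a set is \emph{tie-free} if no two of its couples agree in any attribute.

\textit{Output Function:} A couple produces $Q(x,y)\in\R$. The \emph{cross difference} of $Q$ is
\[
\Delta(x,x';y,y')=Q(x,y)+Q(x',y')-Q(x,y')-Q(x',y).
\]
It is additive along paths in each argument. For example, $\Delta(x,x';y,y'')=\Delta(x,x';y,y')+\Delta(x,x';y',y'')$. It does not change when a function of $x$ or of $y$ is added to $Q$, so I do not require $Q$ to be positive.

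\textit{Planner's Problem:} A matching $M$ is \emph{optimal} for $Q$ if $\int Q\,dM$ is finite and no matching with the same marginals has higher aggregate output.

Let $P$ and $N$ be disjoint subsets of $[K]\times[L]$. The \emph{sign matrix} $S$ has $S_{ij}=1$ on $P$, $S_{ij}=-1$ on $N$, and $S_{ij}=0$ elsewhere. I assume throughout that $S\ne0$.

\begin{defn}
A cross difference is \emph{elementary of type $(i,j)$} if $x'-x$ is a positive multiple of $e_i$ and $y'-y$ is a positive multiple of $e_j$. The function $Q$ is \emph{P,N modular}, written $Q\in\CC(P,N)$, if these differences are nonnegative for $(i,j)\in P$, nonpositive for $(i,j)\in N$, and zero otherwise. It is \emph{strictly} P,N modular, written $Q\in\CC_+(P,N)$, if in addition they are nonzero for $(i,j)\in P\cup N$.
\end{defn}

For example, $x^{\top}Sy$ belongs to $\CC_+(P,N)$.

\begin{defn}
Two couples $(x,y)$ and $(x',y')$ are \emph{N,P concordant} if $S_{ij}(x_i'-x_i)(y_j'-y_j)\le0$ for all $(i,j)$, with at least one strict inequality. A matching satisfies \emph{weak P,N sorting} if its support contains no such pair.
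\end{defn}

Safak phrases this condition in terms of pairs with positive mass. The two versions agree when there are finitely many types.

\begin{defn}
A matching is \emph{rationalizable} if it is optimal for some continuous $Q\in\CC_+(P,N)$. A set $\Gamma\subset\R^d$ is \emph{$Q$-monotone} if $\Delta(x,x';y,y')\ge0$ for all $(x,y),(x',y')\in\Gamma$.
\end{defn}

It is standard that the support of an optimal matching for a continuous $Q$ is $Q$-monotone. Otherwise, swapping partners between small neighborhoods of two couples would raise output.

\begin{thm}[Safak (2020), Proposition 1, part 1.b]\label{thm:safak}
Every rationalizable matching satisfies weak P,N sorting.
\end{thm}

To see this, change one attribute at a time. Then $\Delta(x,x';y,y')$ becomes a sum of $KL$ terms, and term $(i,j)$ has the sign of $S_{ij}(x_i'-x_i)(y_j'-y_j)$. For an N,P concordant pair, the sum is negative.

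\section{Sorting under Arbitrary Signs}\label{sec:sparse}

\begin{defn}
The matrix $S$ is \emph{balanced} if there are $a\in\{\pm1\}^K$ and $b\in\{\pm1\}^L$ such that $S_{ij}=a_ib_j$ whenever $S_{ij}\ne0$.
\end{defn}

Thus $S$ is balanced when reversing some of the axes makes all of its entries nonnegative. If two couples differ in every attribute and are N,P concordant, then $a_i=\operatorname{sgn}(x_i'-x_i)$ and $b_j=-\operatorname{sgn}(y_j'-y_j)$ show that $S$ is balanced. For unbalanced $S$, therefore, Theorem \ref{thm:safak} says nothing about tie-free matchings. The signs nevertheless restrict such matchings.

\begin{example}
Let $S_{11}=S_{12}=S_{22}=1$ and $S_{21}=-1$. Take firms $\pm u$ and $\pm u'$, and workers $\pm v$ and $\pm v'$, where
\[
u=(2,-1),\qquad v=(2,1),\qquad u'=(1,2),\qquad v'=(-1,2).
\]
The matching $\{(u,-v),(-u,v),(u',-v'),(-u',v')\}$ is tie-free, and hence weakly sorted. Replacing every worker by its negative changes total output by
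\[
\Delta(-u,u;-v,v)+\Delta(-u',u';-v',v').
\]
Join $-u$ to $u$ by a unit segment to a corner of the square $[-1,1]^2$, the two routes along the boundary to the opposite corner (each with weight $1/2$), and a final unit segment. Do the same for $v$, $u'$ and $v'$, and expand both cross differences along these paths.

For $Q\in\CC_+(P,N)$, the only negative terms are those of type $(2,2)$ in the first difference and those of type $(1,1)$ in the second. They involve only sides of the squares, and each cancels a term of the other difference. The remaining terms are positive. Hence the matching is not rationalizable.
\end{example}

The next lemma gives an excluded configuration for all dimensions and all signs.

\begin{defn}
An \emph{$n$-array} is a family of points $z^t\in\R^d$, indexed by $t\in[n]^d$, such that $z^t_k<z^{t'}_k$ whenever $t_k<t'_k$. An \emph{$n$-grid} is a partition of each of the $d$ axes into $n$ intervals. Its \emph{cells} are the $n^d$ products of these intervals.
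\end{defn}

An array need not contain any ties. It only requires one point in every cell of some grid.

\begin{lem}\label{lem:array}
Let $\lambda=(3K)^L(3L)^K$, $q=2KL^2\lambda$, and $n_0=(2d-1)q+2d$. If $Q\in\CC_+(P,N)$, then no $Q$-monotone set contains an $n_0$-array. Continuity of $Q$ is not required.
\end{lem}

I combine this lemma with the following result.

\begin{thm}[Klazar and Marcus (2007), Theorem 3.1 and the equivalent form stated after it]\label{thm:km}
For all $d$ and $k$ there is a constant $C$ such that, for every $n$, every subset of $[n]^d$ with more than $Cn^{d-1}$ elements contains a $k$-array.
\end{thm}

\begin{prop}[Sparse Sorting]\label{prop:sparse}
There is a constant $C$, depending only on $K$ and $L$, such that the following statements hold for every $S\ne0$ and every $n$.

\noindent\textbf{(a)} The support of a rationalizable matching meets at most $Cn^{d-1}$ cells of every $n$-grid. The same bound holds for every $Q$-monotone set with $Q\in\CC_+(P,N)$, whether or not $Q$ is continuous.

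\noindent\textbf{(b)} Some tie-free rationalizable matching meets $n^{d-1}$ cells of an $n$-grid.

\noindent\textbf{(c)} If $S$ is unbalanced, some weakly sorted matching meets all $n^d$ cells of an $n$-grid.
\end{prop}

For balanced $S$, the bound in (a) also follows from Theorem \ref{thm:safak}, which allows at most one occupied cell on each diagonal in direction $(a,-b)$. Part (c) shows that it does not follow for any other pattern. The constant obtained in the proof is very large, and I have not tried to optimize it.

\begin{cor}\label{cor:random}
\textbf{(a)} The support of a rationalizable matching has locally finite $(d-1)$-dimensional Hausdorff measure.

\noindent\textbf{(b)} Draw $n$ couples independently from a density on $[0,1]^d$ that is bounded by $\rho$. The probability that they form a rationalizable matching is at most
\[
\bigl(C_1\,\rho\, n^{-1/(d-1)}\bigr)^n,
\]
where $C_1$ depends only on $K$ and $L$. If $S$ is unbalanced, they satisfy weak P,N sorting with probability one.

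\noindent\textbf{(c)} If all entries of $S$ equal one and the density is uniform, the probability of a rationalizable matching is at least $(c_1n^{-1/(d-1)})^n$, where $c_1>0$ depends only on $d$.
\end{cor}

The counting argument for (b) is due to Klazar (2000). The same rate is known for pattern-avoiding multidimensional permutations (Cibulka and Kyn\v{c}l, 2017) and for random antichains (Brightwell, 1992). The contribution here is that rationalizable matchings are subject to it.

\section{When Weak Sorting Is Exact}\label{sec:exact}

I now turn to the converse of Theorem \ref{thm:safak}. The answer depends only on the rank of $S$ as a real matrix.

\begin{prop}[Exact Sorting]\label{prop:exact}\

\noindent\textbf{1.} Suppose that $\rank S=1$. A compactly supported matching is rationalizable if and only if it satisfies weak P,N sorting. The output function can be chosen positive, bounded, and infinitely differentiable.

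\noindent\textbf{2.} Suppose that $\rank S\ge2$. For every $k\ge2$, there are a matching $M$ of $4(k+1)$ couples and a polynomial $Q_0\in\CC_+(P,N)$ such that

\noindent\textbf{2.a)} every nonempty set of at most $k$ couples of $M$ is the unique optimal matching of its own firms and workers under $Q_0$, so that $M$ is weakly sorted; and

\noindent\textbf{2.b)} one matching $M'$, with the same marginals as $M$, satisfies $\int Q\,dM'>\int Q\,dM$ for every $Q\in\CC_+(P,N)$.
\end{prop}

Part 1 does not require the existence of a globally sorted matching, as Safak's sufficient condition does. Part 2 shows that adding restrictions on triples, quadruples, or any fixed number of couples cannot make weak sorting sufficient. Its construction shifts partners around a closed curve, in the spirit of Asplund's (1970) rotations, which are monotone on short cycles only. Here the failure has to occur for all admissible output functions at once. The construction contains ties, and I do not settle the corresponding question for tie-free matchings.

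Compactness cannot be dropped from part 1.

\begin{example}
Let $K=2$, $L=1$, and $S=(1,1)^{\top}$. Let $M$ put positive mass on the couples $((1/n,-n),1)$ and $((-1/n,n),0)$ for all $n\ge1$, and no mass elsewhere. Then $M$ is weakly sorted. If a continuous $Q\in\CC_+(P,N)$ rationalized it, the strictly increasing function $h=Q(\cdot,1)-Q(\cdot,0)$ would satisfy
\[
h(1/n,0)\ge h(1/n,-n)\ge h(-1/n,n)\ge h(-1/n,1).
\]
In the limit $h(0,0)\ge h(0,1)$, which is a contradiction.
\end{example}

With finitely many types, there is an exact condition for every rank. Following Safak, $M'$ \emph{dominates} $M$ if they have the same marginals and $\int Q\,dM'\ge\int Q\,dM$ for all $Q\in\CC(P,N)$. The matching $M$ is \emph{undominated} if it dominates every matching that dominates it.

\begin{prop}\label{prop:finite}
A finitely supported matching is rationalizable if and only if it is undominated. If its support has $n$ points, this is decided by a linear system with $O(n^d)$ unknowns.
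\end{prop}

The proof is a polyhedral separation argument of a familiar kind; compare McLennan (2002). By Proposition \ref{prop:exact}, the condition reduces to a pairwise test in rank one, and to no test of bounded size in higher rank.

\section*{Appendix: Proofs}

For a sign vector $s\in\{\pm1\}^L$, write $y\le_s y'$ if $s_jy_j\le s_jy_j'$ for all $j$. Use the same notation on $\R^K$. Call a function \emph{monotone} if it is nondecreasing with respect to $\le_s$ for some $s$, and let $\osc_B h=\max_B h-\min_B h$.

If $Q\in\CC(P,N)$ and $x,x'$ differ in at most one attribute, then $y\mapsto Q(x',y)-Q(x,y)$ is monotone. The same holds with firms and workers interchanged.

\begin{proof}[Proof of Lemma \ref{lem:array}]
Suppose that a $Q$-monotone set $\Gamma$ contains an $n_0$-array $(z^t)$. For $k\in[d]$ and $a\in[n_0]$, let $I_k(a)=\{z^t_k:t_k=a\}$. These sets are finite and nonempty, and $I_k(a)$ lies strictly to the left of $I_k(a+1)$. A \emph{box} is a set
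\[
R=\prod_{k=1}^d\ \bigcup_{a\in J_k}I_k(a),
\]
where each $J_k\subset[n_0]$ is a nonempty interval of integers. Every box contains a couple of $\Gamma$. Write $R=A\times B$, with firm part $A$ and worker part $B$. For finite sets $A$ and $B$, define
\[
\omega(A\times B)=\max\{|\Delta(x,x';y,y')|:\ x,x'\in A,\ y,y'\in B\}<\infty .
\]
For $r\in\{\pm1\}^K$, the \emph{$r$-corner} of $A$ is obtained by keeping only the last index of $J_i$ when $r_i=1$, and only the first index when $r_i=-1$. Corners of $B$ are defined in the same way.

Steps 1 and 2 bound $\omega$ on a large box by a fixed multiple of $\omega$ on any of its small subboxes. Step 3 finds a subbox on which $\omega$ is much smaller than this allows.

\medskip\noindent\textbf{Step 1: collapsing one attribute.}
Let $R=A\times B$ be a box with all $J_k\subset[2,n_0-1]$. Let $A^+\times B^+$ be the box obtained by extending every $J_k$ by one index at each end. Fix a worker attribute $j$ and an index $a$ in the interval of $R$ for that attribute. Let $B'$ be $B^+$ with the interval for attribute $j$ replaced by $\{a\}$, and put $R'=A^+\times B'$. I claim that
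\begin{equation}\label{eq:collapse}
\omega(R)\le3K\,\omega(R').
\end{equation}

Fix $s\in\{\pm1\}^L$, and choose $r\in\{\pm1\}^K$ with $r_i=s_jS_{ij}$ whenever $S_{ij}\ne0$. Choose two couples of $\Gamma$:
\begin{itemize}
\item $(x^s,y^s)$, with $x^s$ in the $(-r)$-corner of $A^+$ and $y^s$ in the $s$-corner of $B^+$;
\item $(\tilde x,\tilde y)$, with $\tilde x$ in the $r$-corner of $A^+$ and $\tilde y\in B'$.
\end{itemize}
Let $w^s$ be $y^s$ with its $j$th coordinate replaced by $\tilde y_j$. Then $w^s\in B'$, and $y^s-w^s$ is a positive multiple of $s_je_j$. Hence $h(x)=Q(x,y^s)-Q(x,w^s)$ is nondecreasing with respect to $\le_r$. Every $x\in A$ satisfies $x^s\le_r x\le_r\tilde x$. Therefore, for all $x,x'\in A$,
\begin{align*}
|\Delta(x,x';w^s,y^s)|&\le h(\tilde x)-h(x^s)=\Delta(x^s,\tilde x;w^s,y^s)\\
&=\Delta(x^s,\tilde x;w^s,\tilde y)-\Delta(x^s,\tilde x;y^s,\tilde y)\le\omega(R').
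\end{align*}
The last inequality holds because $x^s,\tilde x\in A^+$ and $w^s,\tilde y\in B'$, while $\Delta(x^s,\tilde x;y^s,\tilde y)\ge0$ by $Q$-monotonicity of $\Gamma$.

Carry out this construction for every $s$. Following the path $y^{-s},w^{-s},w^s,y^s$ gives
\begin{equation}\label{eq:three}
|\Delta(x,x';y^{-s},y^s)|\le3\,\omega(R')\qquad\text{for all }x,x'\in A\text{ and all }s.
\end{equation}

Now let $x,x'\in A$ differ in at most one attribute. The function $Q(x',\cdot)-Q(x,\cdot)$ is nondecreasing with respect to some $\le_s$, and $y^{-s}\le_s y\le_s y^s$ for all $y\in B$. By (\ref{eq:three}), its oscillation on $B$ is at most $3\,\omega(R')$. Any two points of the product set $A$ are joined within $A$ by $K$ such moves. This proves (\ref{eq:collapse}).

Interchanging firms and workers gives the same statement for a firm attribute, with $3L$ in place of $3K$.

\medskip\noindent\textbf{Step 2: collapsing all attributes.}
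Let $R_0=A_0\times B_0$ be the box with $J_k=[d+1,n_0-d]$ for every $k$. Split each $J_k$ into $q$ consecutive intervals of $2d-1$ indices. This splits $R_0$ into $q^d$ \emph{small boxes}.

Fix a small box $R$, and let $t\in[n_0]^d$ be its central index. Starting from $R_0$, apply Step 1 to the attributes $k=1,\dots,d$ in turn, with $a=t_k$. Before the $k$th application, all intervals lie in $[d+2-k,\,n_0-d+k-1]\subset[2,n_0-1]$, and the $k$th interval contains $t_k$. Thus each application is legitimate. At the end, the $k$th interval is $[t_k-(d-k),\,t_k+(d-k)]$, so the final box lies in $R$. Hence
\begin{equation}\label{eq:doubling}
\omega(R_0)\le\lambda\,\omega(R)\qquad\text{for every small box }R.
\end{equation}

\medskip\noindent\textbf{Step 3: averaging.}
Fix the firm part $A$ of one small box. For each $j$, choose a sign vector $r^j$ that agrees with the nonzero entries of column $j$ of $S$. Let $u^j$ and $v^j$ be the least and greatest elements of the finite product set $A$ with respect to $\le_{r^j}$. Join $u^j$ to $v^j$ within $A$ by $K$ moves, of which the $i$th changes only attribute $i$. Let $h_{ij}(y)$ be the change in $Q(\cdot,y)$ along the $i$th move. Each $h_{ij}$ is monotone, and $\osc_{B_0}h_{ij}\le\omega(R_0)$.

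If $y$ and $y'$ differ only in attribute $j$, then $Q(\cdot,y')-Q(\cdot,y)$ is nondecreasing or nonincreasing with respect to $\le_{r^j}$. So, for $x,x'\in A$,
\[
|\Delta(x,x';y,y')|\le|\Delta(u^j,v^j;y,y')|\le\sum_i|h_{ij}(y')-h_{ij}(y)|.
\]
Changing one worker attribute at a time yields
\begin{equation}\label{eq:osc}
\omega(A\times B)\le\sum_{i,j}\osc_B h_{ij}
\end{equation}
for the worker part $B$ of any small box.

Suppose that $h_{ij}$ is nondecreasing with respect to $\le_s$. The $q^L$ worker parts split into $q^L-(q-1)^L\le Lq^{L-1}$ diagonals in direction $s$. Along a diagonal, every point of one part is $\le_s$ every point of the next. The oscillations of $h_{ij}$ along a diagonal therefore sum to at most $\omega(R_0)$. It follows that the average of $\osc_B h_{ij}$ over the worker parts is at most $(L/q)\,\omega(R_0)$. By (\ref{eq:osc}), some small box $R$ satisfies $\omega(R)\le(KL^2/q)\,\omega(R_0)$.

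Together with (\ref{eq:doubling}), this gives $\omega(R_0)\le\omega(R_0)/2$, and so $\omega(R_0)=0$. But $R_0$ is a product set with at least two values of every attribute. Since $S\ne0$ and $Q\in\CC_+(P,N)$, one of its elementary cross differences is nonzero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
\textbf{(a)} Take $C$ from Theorem \ref{thm:km} with $k=n_0$. Suppose that a $Q$-monotone set $\Gamma$ meets more than $Cn^{d-1}$ cells. The indices of these cells contain an $n_0$-array. Choosing a point of $\Gamma$ in each of the corresponding cells gives an $n_0$-array in $\Gamma$, contrary to Lemma \ref{lem:array}.

\textbf{(b)} After relabeling and reversing axes, $S_{11}=1$. Divide $[0,1]^d$ into $n^d$ equal cubes. In each of the $n^{d-1}$ cubes whose $x_1$-interval and $y_1$-interval coincide, choose one couple with $x_1=y_1$, in such a way that the resulting set is tie-free. Under the output $x_1y_1$, this matching is strictly better than each of the finitely many other one-to-one assignments. The same is then true under $x_1y_1+\varepsilon x^{\top}Sy\in\CC_+(P,N)$ for small $\varepsilon>0$. Every matching with these marginals is a mixture of one-to-one assignments, so the chosen matching is optimal.

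\textbf{(c)} Choose one couple in each cube, again without ties. As observed in Section \ref{sec:sparse}, no pair is N,P concordant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
\textbf{(a)} For every $n$, the part of the support in a unit cube is covered by $Cn^{d-1}$ cubes of side $1/n$.

\textbf{(b)} Increasing homeomorphisms of the axes preserve rationalizability. The event in question thus depends only on the rankings of the couples, and is measurable.

For $m$ a power of two, divide $[0,1]^d$ into $m^d$ equal cubes. Let $T(m)$ be the number of collections of cubes that occur as the occupied cubes of some finite rationalizable matching. Each collection has at most $Cm^{d-1}$ cubes, and each cube splits into $2^d$ smaller ones. Hence
\[
T(1)=1,\qquad T(2m)\le T(m)\,2^{2^dCm^{d-1}}.
\]
Since $d\ge2$, summing the geometric series gives $\log_2T(m)\le2^dCm^{d-1}$.

Choose $m$ with $n^{1/(d-1)}\le m<2n^{1/(d-1)}$. The union of the cubes in any one collection has probability at most $\rho C/m$. The probability of a rationalizable sample is therefore at most
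\[
T(m)\,(\rho C/m)^n\le\bigl(2^{2^{2d-1}C}\,C\rho\,n^{-1/(d-1)}\bigr)^n.
\]
The last statement of (b) holds because the sample is almost surely tie-free.

\textbf{(c)} Let $m=\lceil(2dn)^{1/(d-1)}\rceil$, and index the $m^d$ cubes by $(\alpha,\beta)\in[m]^K\times[m]^L$. The level $\sum_i\alpha_i-\sum_j\beta_j$ takes at most $dm$ values, so some level contains at least $2n$ cubes.

In an N,P concordant pair, one couple is weakly higher in every firm attribute and weakly lower in every worker attribute. Two couples in distinct cubes of one level cannot form such a pair. With probability at least $(n/m^d)^n\ge(c_1n^{-1/(d-1)})^n$, the $n$ couples fall in distinct cubes of the chosen level. They are then rationalizable by part 1 of Proposition \ref{prop:exact}, whose proof follows and does not use this corollary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}, part 1]
Necessity is Theorem \ref{thm:safak}. For sufficiency, write $S=ab^{\top}$, where the entries of $a$ and $b$ lie in $\{0,\pm1\}$. Reverse the axes with negative entries. The attributes with zero entries play no role in weak sorting, and the output constructed below will not depend on them. After projecting them out, all entries of $S$ equal one. Let $\Gamma$ be the compact support of the matching.

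Let $\phi(t)=e^{-1/t}$ for $t>0$, and $\phi(t)=0$ otherwise. For rational $(\alpha,\beta)\in\R^K\times\R^L$, define
\[
f^+_{\alpha\beta}(x,y)=\prod_i\phi(x_i-\alpha_i)\prod_j\phi(\beta_j-y_j),\qquad
f^-_{\alpha\beta}(x,y)=\prod_i\phi(\alpha_i-x_i)\prod_j\phi(y_j-\beta_j).
\]
Each of these functions is the product of a nondecreasing function of one side and a nonincreasing function of the other. Its elementary cross differences are therefore nonpositive. List those that vanish on $\Gamma$ as $f_1,f_2,\dots$, and put
\[
Q=2-\sum_{l\ge1}2^{-l}f_l .
\]
The $f_l$ are translates of two functions whose derivatives of every order are bounded, so $Q$ is infinitely differentiable. Moreover, $Q\in\CC(P,N)$, $1\le Q\le2$, and $Q=2$ on $\Gamma$. Hence the matching is optimal for $Q$.

It remains to prove strictness. Let $x'-x$ and $y'-y$ be positive multiples of $e_i$ and $e_j$, and consider the closed orthants
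\[
O^+=\{(\xi,\eta):\xi\ge x',\ \eta\le y\},\qquad O^-=\{(\xi,\eta):\xi\le x,\ \eta\ge y'\}.
\]
A point of $O^+$ and a point of $O^-$ are N,P concordant, so one of the two orthants misses $\Gamma$.

Suppose that $O^+$ does; the other case is symmetric. By compactness, $O^+$ is at positive distance from $\Gamma$. So there are rational $\alpha$ and $\beta$, with $\alpha<x'$ and $\beta>y$ in every coordinate, such that $f^+_{\alpha\beta}$ vanishes on $\Gamma$. Write $f^+_{\alpha\beta}(\xi,\eta)=g(\xi)h(\eta)$. Since $\phi$ is strictly increasing on $[0,\infty)$, we have $g(x')>g(x)$ and $h(y)>h(y')$. The cross difference of this term is $(g(x')-g(x))(h(y')-h(y))<0$. Hence $\Delta(x,x';y,y')>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}, part 2]
The matrix $S$ has a nonsingular $2\times2$ submatrix. After relabeling and reversing axes, it is the leading submatrix and $S_{11}=S_{22}=1$. Nonsingularity gives $S_{12}S_{21}\le0$. Reversing both $x_2$ and $y_2$ if necessary, I may assume that $S_{12}\ge0\ge S_{21}$. Set all other attributes equal to zero.

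Let $m=k+1$. List the points of $\mathbb{Z}^2$ with $|p_1|+|p_2|=m$ counterclockwise as $p^0,\dots,p^{4m-1}$, with indices modulo $4m$. Define
\[
M=\{(p^{l+1},p^l)\}_l,\qquad M'=\{(p^l,p^l)\}_l .
\]

\medskip\noindent\textbf{2.a)} Let $\kappa(x,y)=\frac12[(x_1-y_1)^4+(x_2-y_2)^4]$. Each couple of $M$ has $\kappa=1$. Consider two listed points $p$ and $p'$ at cyclic distance $\delta$. If they lie on the same side or on adjacent sides of the diamond, then $\|p-p'\|_\infty\ge\delta$. If they lie on opposite sides, then $\|p-p'\|_\infty\ge m$. The coordinate sums of all listed points have the same parity, so $\kappa(p,p')\ge\|p-p'\|_\infty$, with strict inequality when $\|p-p'\|_\infty\ge2$. Consequently,
\begin{equation}\label{eq:kappa}
\kappa(p,p')<m\quad\Longrightarrow\quad\kappa(p,p')\ge\delta,\ \text{ with strict inequality if }\delta\ge2 .
\end{equation}

Let $E$ be a set of $r\le k$ indices, and let $\pi$ be a permutation of $E$ such that
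\[
\sum_{l\in E}\kappa(p^{\pi(l)+1},p^l)\le r .
\]
Let $\delta_l\in(-2m,2m]$ be congruent to $\pi(l)+1-l$ modulo $4m$. Since $r<m$, (\ref{eq:kappa}) gives $\sum_l|\delta_l|\le r$. Also, $\sum_l\delta_l\equiv r\pmod{4m}$, so $\sum_l\delta_l=r$. Thus every $\delta_l$ is nonnegative and equality holds in every use of (\ref{eq:kappa}). This forces $\delta_l\in\{0,1\}$. The $r$ terms sum to $r$, so all of them equal one and $\pi$ is the identity.

Under the output $-\kappa\in\CC(P,N)$, every nontrivial reassignment of at most $k$ couples is therefore strictly worse. There are finitely many such reassignments. Hence the same holds under
\[
Q_0=-\kappa+\varepsilon x^{\top}Sy\in\CC_+(P,N)
\]
for small $\varepsilon>0$. Mixtures of assignments are handled as in the proof of Proposition \ref{prop:sparse}(b). Theorem \ref{thm:safak}, applied to each pair of couples, shows that $M$ is weakly sorted.

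\medskip\noindent\textbf{2.b)} Let $Q\in\CC_+(P,N)$. Give the directed edges of $\mathbb{Z}^2$ the weights
\[
\theta(p\to p+e_1)=Q(p+e_1,p+e_1)-Q(p,p+e_1),\qquad
\theta(p\to p+e_2)=Q(p+e_2,p)-Q(p,p),
\]
and give reversed edges the opposite weights. Label the corners of any unit square $00,10,01,11$. For $b\in\{0,1\}$, let
\[
H_b(y)=Q(1b,y)-Q(0b,y),\qquad V_b(y)=Q(b1,y)-Q(b0,y).
\]
Then $H_b$ is strictly increasing in $y_1$ and nondecreasing in $y_2$. Likewise, $V_b$ is nonincreasing in $y_1$ and strictly increasing in $y_2$. Also, $H_0+V_1=V_0+H_1$. The counterclockwise sum of $\theta$ around the square is
\begin{equation}\label{eq:curl}
H_0(10)+V_1(10)-H_1(11)-V_0(00)=[H_1(10)-H_1(11)]+[V_0(10)-V_0(00)]\le0 .
\end{equation}

Each step $p^l\to p^{l+1}$ is a diagonal of a unit square. Replace it by the path along two sides of that square which stays inside the diamond. Define the \emph{excess} of this path as its $\theta$-weight minus $Q(p^{l+1},p^l)-Q(p^l,p^l)$. There is one case for each side of the diamond:
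\[
\begin{array}{c|l}
\text{Path}&\text{Excess}\\\hline
00\to01\to11&H_1(11)-H_1(00)>0\\
10\to00\to01&V_0(00)-V_0(10)\ge0\\
11\to10\to00&[V_1(11)-V_1(10)]+[H_0(11)-H_0(10)]>0\\
01\to11\to10&[H_1(11)-H_1(01)]+[V_1(01)-V_1(10)]>0
\end{array}
\]
After opposite edges are canceled, these paths form the counterclockwise boundary of the union of the unit squares contained in the diamond. By (\ref{eq:curl}), their total weight is nonpositive. Their total excess is positive. Hence
\[
\sum_l\bigl[Q(p^{l+1},p^l)-Q(p^l,p^l)\bigr]<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Let $X$ and $Y$ be the supports of the marginals of $M$. Let $Z$ be the product, over all $d$ attributes, of the values taken on $\supp M$.

Any function on $Z$ that satisfies the weak P,N inequalities extends to a continuous member of $\CC(P,N)$. To construct the extension, interpolate piecewise linearly in one attribute at a time, keeping the function constant in that attribute beyond its extreme values. An elementary cross difference of the extension is then a nonnegative combination of differences of the same type on $Z$. It follows that the restrictions of $\CC(P,N)$ to $X\times Y$ form a polyhedral cone $V$.

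Let $T$ be the polyhedral cone of signed measures on $X\times Y$ that have zero marginals and are nonnegative outside $\supp M$. Then $M$ is optimal for $Q$ if and only if $Q$ lies in the polar cone
\[
T^\circ=\Bigl\{Q:\int Q\,d\sigma\le0\text{ for all }\sigma\in T\Bigr\}.
\]

Suppose that $M$ is undominated, and let $V^*=\{\sigma:\int Q\,d\sigma\ge0\text{ for all }Q\in V\}$. If $\sigma\in T\cap V^*$, then $M+\varepsilon\sigma$ dominates $M$ for small $\varepsilon>0$. So $M$ dominates it in turn, and $\int x^{\top}Sy\,d\sigma=0$. By Farkas' lemma,
\[
x^{\top}Sy\in(T\cap V^*)^\circ=T^\circ-V .
\]
Thus $M$ is optimal for $x^{\top}Sy+Q_1$, for some continuous $Q_1\in\CC(P,N)$. This output is strictly P,N modular.

Conversely, suppose that $M$ is optimal for $Q\in\CC_+(P,N)$ and that $M'$ dominates $M$. For any $Q'\in\CC(P,N)$ and small $\varepsilon>0$, the function $Q-\varepsilon Q'$ satisfies the weak P,N inequalities on $Z$. Therefore
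\[
0\ge\int Q\,d(M'-M)\ge\varepsilon\int Q'\,d(M'-M)\ge0 ,
\]
and $M$ dominates $M'$.

Finally, by linear programming duality, $M$ is optimal for $x^{\top}Sy+Q_1$ if and only if there are $u$ and $v$ with $u(x)+v(y)\ge x^{\top}Sy+Q_1(x,y)$ on $X\times Y$, with equality on $\supp M$. Together with the P,N inequalities for $Q_1$ on $Z$, this is a linear system with at most $n^d+2n$ unknowns.
\end{proof}

\section*{References}

\noindent [1] Asplund, E. A monotone convergence theorem for sequences of nonlinear mappings. \emph{Proceedings of Symposia in Pure Mathematics} \textbf{18(1)}, 1--9 (1970).

\noindent [2] Becker, G. S. A theory of marriage: Part I. \emph{Journal of Political Economy} \textbf{81(4)}, 813--846 (1973).

\noindent [3] Boerma, J., Ottolini, A., and Tsyvinski, A. Multidimensional sorting: Comparative statics. arXiv:2512.10853 (2025).

\noindent [4] Brightwell, G. Random $k$-dimensional orders: Width and number of linear extensions. \emph{Order} \textbf{9}, 333--342 (1992).

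\noindent [5] Chiappori, P. A., McCann, R., and Pass, B. Multidimensional matching. arXiv:1604.05771 (2016).

\noindent [6] Cibulka, J. and Kyn\v{c}l, J. Better upper bounds on the F\"uredi--Hajnal limits of permutations. \emph{Proceedings of SODA} (2017). arXiv:1607.07491.

\noindent [7] Dupuy, A. and Galichon, A. Personality traits and the marriage market. \emph{Journal of Political Economy} \textbf{122(6)}, 1271--1319 (2014).

\noindent [8] Klazar, M. The F\"uredi--Hajnal conjecture implies the Stanley--Wilf conjecture. In \emph{Formal Power Series and Algebraic Combinatorics}, Springer, 250--255 (2000).

\noindent [9] Klazar, M. and Marcus, A. Extensions of the linear bound in the F\"uredi--Hajnal conjecture. \emph{Advances in Applied Mathematics} \textbf{38(2)}, 258--266 (2007). arXiv:math/0507164.

\noindent [10] Lindenlaub, I. Sorting multidimensional types: Theory and application. \emph{Review of Economic Studies} \textbf{84(2)}, 718--789 (2017).

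\noindent [11] Marcus, A. and Tardos, G. Excluded permutation matrices and the Stanley--Wilf conjecture. \emph{Journal of Combinatorial Theory, Series A} \textbf{107}, 153--160 (2004).

\noindent [12] Matou\v{s}ek, J. and Plech\'a\v{c}, P. On functional separately convex hulls. \emph{Discrete \& Computational Geometry} \textbf{19}, 105--130 (1998).

\noindent [13] McCann, R., Pass, B., and Warren, M. Rectifiability of optimal transportation plans. \emph{Canadian Journal of Mathematics} \textbf{64(4)}, 924--934 (2012).

\noindent [14] McLennan, A. Ordinal efficiency and the polyhedral separating hyperplane theorem. \emph{Journal of Economic Theory} \textbf{105(2)}, 435--449 (2002).

\noindent [15] Pass, B. On the local structure of optimal measures in the multi-marginal optimal transportation problem. \emph{Calculus of Variations and Partial Differential Equations} \textbf{43}, 529--536 (2012).

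\noindent [16] Safak, V. Matching multidimensional types: Theory and application. arXiv:2006.14243 (2020).

\noindent [17] Tartar, L. Some remarks on separately convex functions. In \emph{Microstructure and Phase Transition}, Springer, 191--204 (1993).

\end{document}
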